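# Lower Bounds for Stability-Preserving Player-Wise Iterations in Linear-Quadratic Stochastic Differential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential policy iteration for linear-quadratic stochastic differential games changes one player's gain at a time and keeps the closed loop mean-square stable after each change. We bound the number of sweeps over the players needed by any method with these two properties, even one that knows the equilibrium. For deterministic two-player games with $n$ states, the worst case over stabilizing initial profiles is exactly $n+1$ sweeps. Under control-dependent noise, no bound in terms of $n$ exists. We give scalar games with a unique equilibrium at which sequential policy iteration has local rate $O(\varepsilon^2)$. Yet from the homotopy initialization of Handwerker et al., it needs $\Omega(\varepsilon^{-2})$ sweeps, and every method of this kind needs $\Omega(\varepsilon^{-1})$. With all data in $\{0,\pm1,\pm2\}$, the number can be doubly exponential in $n$. Conversely, for bounded data and endpoint gains, two stabilizing profiles of unit-weight cost at most $\kappa$ are joined by $O(n^2\sqrt\kappa\log\kappa)$ sweeps, and by $O(n^2\log\kappa)$ if the noise does not depend on the controls. The exponent $1/2$ is optimal.

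**Index Terms:** Differential games, lower bounds, mean-square stability, multiplicative noise, Nash equilibrium, policy iteration.

## I. Introduction

Linear-quadratic stochastic differential games describe several controllers that act on one noisy linear plant and minimize separate quadratic costs. Their feedback Nash equilibria solve coupled Riccati equations, which are commonly treated by policy iteration (PI). Over an infinite horizon, PI can evaluate only stabilizing gains. It must therefore travel from its starting point to the equilibrium without leaving the stabilizing set.

Schemes that update the players in turn have been studied for deterministic games [3], [4]. Handwerker et al. [1] introduced such a scheme for state- and control-dependent noise. They proved that each update preserves mean-square stability, computed the local convergence rate, and supplied a starting point by homotopy. Their later paper [2] shows that noise limits the local rate of iterated best response, and proposes a coupled improvement step. These rates concern particular update formulas near an equilibrium. They leave open how much a better formula, step size or order could gain if the players still move one at a time and stability is still preserved.

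The answer depends on the shape of the stabilizing set. For deterministic state feedback this set is connected [5], but connectedness gives no count of updates. The parity interlacing condition [6], [7] obstructs the stabilization of two plants by one controller, and hence certain single updates. We know of no earlier bounds of this kind for long sequences of updates.

We count *sweeps*, in which each player may choose any new gain that keeps the loop stable. Our contributions are as follows.

1. In deterministic two-player games, $n+1$ sweeps join any two stabilizing profiles. After $n$ sweeps, the cost can still exceed the equilibrium cost by an arbitrary factor, even if the equilibrium is unique and PI converges to it locally superlinearly.
2. With control-dependent noise, the number of sweeps needed from the initialization of [1] is unbounded in scalar games, even as the local rate tends to zero. For small integer data it can be doubly exponential in $n$.
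3. For arbitrary noise and any number of players, we prove an upper bound in terms of the endpoint costs. For fixed dimension and bounded data and endpoint gains, it is sharp up to a logarithmic factor.

The upper bounds use knowledge of the target and are not algorithms for finding equilibria. They show how close the lower bounds are to optimal.

Several of our tools are classical. The winding angle in Section III is related to parity interlacing and to the Cauchy index [8]. The scalar example exploits the familiar slowness of coordinate methods in a narrow valley. The integer example uses repeated squaring, as does Khachiyan's example in semidefinite programming [9]. Section V adapts the balanced-truncation estimate of Benner, Damm and Rodriguez Cruz [10, Thm. II.4] to control-dependent noise.

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho$ for the spectral radius, $\mathcal D$ for the Fréchet derivative, and $\preceq$ for the semidefinite order. The process $W$ is a scalar Brownian motion.

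## II. Problem Formulation

We use the model of [1]. The state $x\in\mathbb R^n$ obeys

$$dx=(Ax+Bu)\,dt+(Cx+Du)\,dW,$$

where $B=[B_1\cdots B_N]$, $D=[D_1\cdots D_N]$, and $u$ stacks the controls $u_i=-K_ix$. The profile $K=(K_1,\dots,K_N)$ is identified with the stacked gain matrix. Player $i$ minimizes

$$J_i=\mathbb E\int_0^\infty\Big(x^\top Q_ix+\sum_ju_j^\top R_{ij}u_j\Big)dt,\qquad Q_i\succ0,\quad R_{ii}\succ0,\quad R_{ij}\succeq0.$$

Let $\mathcal K_{\rm MSS}$ be the open set of profiles under which $\mathbb E\|x(t)\|^2\to0$ for every initial state $x_0$. We call these profiles *stabilizing*. An *equilibrium* is a stabilizing profile from which no stabilizing unilateral change of gain lowers the deviating player's cost for any $x_0$.

**Assumption 1 (Stabilizability).** $\mathcal K_{\rm MSS}\neq\varnothing$.

For symmetric $P$, put

$$\mathcal H_P(x,u)=2x^\top P(Ax+Bu)+(Cx+Du)^\top P(Cx+Du),$$

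and define the Lyapunov operator by $x^\top\mathcal L_K(P)x=\mathcal H_P(x,-Kx)$. We use three known facts.

**(F1)** [11, Sec. 1.5] Each of the following is equivalent to $K\in\mathcal K_{\rm MSS}$:

- $\mathbb E\int_0^\infty\|x\|^2dt<\infty$ for every $x_0$;
- $\mathcal L_K(P)\prec0$ for some $P\succ0$;
- the adjoint satisfies $\mathcal L_K^*(X)\prec0$ for some $X\succ0$.

In that case $\mathcal P_K:=-\mathcal L_K^{-1}$ satisfies $x_0^\top\mathcal P_K(S)x_0=\mathbb E\int_0^\infty x^\top Sx\,dt$.

**(F2)** [11], [12] Let $c(x,u)$ be a positive definite quadratic form with $uu$-block $R$. Exactly one pair $P\succ0$, $F\in\mathcal K_{\rm MSS}$ satisfies

$$\mathcal H_P(x,u)+c(x,u)=(u+Fx)^\top\widetilde R\,(u+Fx),\qquad\widetilde R=R+D^\top PD.\tag{1}$$

The gain $F$ is optimal for the running cost $c$, with value matrix $P$.

**(F3)** [1, Prop. 1] Let $P_i=P_i(K):=\mathcal P_K(Q_i+\sum_jK_j^\top R_{ij}K_j)$. A stabilizing $K$ is an equilibrium if and only if

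$$R_{ii}K_i=B_i^\top P_i+D_i^\top P_i(C-DK)\quad\text{for all }i.\tag{2}$$

If all $J_i$ are positive multiples of one cost, then (2) reduces to (1) for that cost. Such a game has exactly one equilibrium, namely the optimal gain.

Sequential PI [1, Alg. 1] replaces $K_i$, for $i=1,\dots,N$ in turn, by

$$\mathcal U_i(K)=(R_{ii}+D_i^\top P_iD_i)^{-1}\Big(B_i^\top P_i+D_i^\top P_i\big(C-\textstyle\sum_{j\ne i}D_jK_j\big)\Big).$$

One pass over the players is denoted by $\mathcal T_{\rm seq}$.

Let $K^{\rm init}$ be the output of the homotopy [1, Alg. 2] with the control weight $R=\operatorname{blkdiag}(R_{ii})$ suggested there. Its other parameters are arbitrary. This profile is stabilizing and equals $(R+D^\top PD)^{-1}(B^\top P+D^\top PC)$ for some $P\succ0$. Hence $RK^{\rm init}=B^\top P+D^\top P(C-DK^{\rm init})$, and

$$B_1=B_2,\ D_1=D_2\quad\Longrightarrow\quad R_{11}K_1^{\rm init}=R_{22}K_2^{\rm init}.\tag{3}$$

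**Definition 1 (Sweep distance).** A transition $K\to K^+$ is a *sweep* if

$$(K_1^+,\dots,K_i^+,K_{i+1},\dots,K_N)\in\mathcal K_{\rm MSS},\qquad i=0,\dots,N.$$

Players may keep their gains. The least number of sweeps leading from $K$ to $K'$ is $d(K,K')$.

Every iteration of sequential PI is a sweep [1, Thm. 1]. A lower bound on $d$ applies equally to every other stability-preserving player-wise method. All our lower bounds use two players. Any schedule with $k$ updates of player 2 fits into $k+1$ sweeps, so reordering cannot evade them.

**Problem 1.** Find the largest sweep distance in deterministic two-player games with $n$ states.

**Problem 2.** Decide whether the dimension and the local rate bound the sweep distance from $K^{\rm init}$ to a unique equilibrium.

**Problem 3.** Find how the sweep distance can grow with the costs of its endpoints.

## III. Exact Sweep Count for Deterministic Games

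This section treats Problem 1. Throughout, $C=0$ and $D=0$.

### A. Upper Bound

Call $(K,K')$ a *link* if there are two sweeps $K\to G\to K'$ with $G_N=K'_N$.

**Lemma 1 (Sufficient conditions for a link).** Two stabilizing profiles $K,K'$ form a link if

1. $\mathcal L_K(P)\prec0$ and $\mathcal L_{K'}(P)\prec0$ for a common $P\succ0$, or
2. $\operatorname{rank}B\le1$.

*Proof.* In case 1, put $G_N=K_N'$ and $G_j=K_j'+gB_j^\top P$ for $j<N$, where $g>0$. Write $z_j=B_j^\top Px$. After $i<N$ updates of the first sweep, the Lyapunov form equals

$$x^\top\mathcal L_K(P)x-2\sum_{j\le i}\big(z_j^\top(K_j'-K_j)x+g\|z_j\|^2\big)\le x^\top\mathcal L_K(P)x+\frac{\|(K'-K)x\|^2}{2g}.$$

This is negative definite for large $g$. At $G$ and during the second sweep, the form is at most $x^\top\mathcal L_{K'}(P)x$.

In case 2, write $B_j=ba_j^\top$, and let $i$ be the first index with $B_i\ne0$. If there is none, or if $i=N$, take $G=K'$. Otherwise choose $P\succ0$ with $\mathcal L_K(P)\prec0$. Put $G_i=K_i+gB_i^\top P$ and $G_j=K_j'$ for $j\ne i$. Each profile in the two sweeps has the closed loop of $K$, has that of $K'$, or contains $G_i$. In the last case its Lyapunov form is

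$$x^\top\mathcal L_K(P)x-2(b^\top Px)f(x)-2g\|a_i\|^2(b^\top Px)^2,$$

with $f$ linear and independent of $g$. This is again negative definite for large $g$. ∎

**Theorem 1 (Data-independent upper bound).** In a deterministic game, all $K,K'\in\mathcal K_{\rm MSS}$ satisfy $d(K,K')\le2n$. If $N=2$, then $d(K,K')\le n+1$.

*Proof.* We show by induction on $n$ that at most $n$ links lead from $K$ to $K'$. The case $n=0$ is trivial, and Lemma 1 covers $\operatorname{rank}B\le1$.

Let $\operatorname{rank}B\ge2$. Choose $\lambda>0$ with $A+\lambda I$ invertible, a two-dimensional subspace $V\subseteq(A+\lambda I)^{-1}\operatorname{im}B$, and a linear map $U$ on $V$ with $BUv=(A+\lambda I)v$.

Write $A_{\rm cl}=A-BK$, choose $P\succ0$ with $\mathcal L_K(P)\prec0$, and set

$$V'=\{w:\ v^\top P(A_{\rm cl}-\lambda I)w=0\text{ for all }v\in V\}.$$

Since $v^\top P(A_{\rm cl}-\lambda I)v<0$ for $v\neq0$, we have $\mathbb R^n=V\oplus V'$. Define $\widehat K$ to equal $U$ on $V$ and $K$ on $V'$. For nonzero $x=v+w$ with $v\in V$ and $w\in V'$, the cross terms vanish and

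$$x^\top P(A-B\widehat K)x=-\lambda v^\top Pv+w^\top PA_{\rm cl}w<0.$$

Thus $(K,\widehat K)$ is a link by Lemma 1. The same construction for $K'$ gives a link $(\widehat K',K')$ with $\widehat K'=U$ on $V$.

Let $Z:\mathbb R^n\to\mathbb R^n/V$ be the quotient map, and let $\bar A$ be induced by $A-B\widehat K$. Under any profile $\widehat K+HZ$, the closed loop acts as $-\lambda I$ on $V$ and as $\bar A-\sum_iZB_iH_i$ on the quotient. Sweeps and links of this $(n-2)$-dimensional plant therefore lift to the original plant. Both $\widehat K$ and $\widehat K'$ have the form $\widehat K+HZ$, so at most $n-2$ links join them. This completes the induction and gives the bound $2n$.

For $N=2$, let the links be $(K^{j-1},K^j)$, $j=1,\dots,t$, with middle profiles $G^j=(G_1^j,K_2^j)$. Each $(G_1^{j+1},K_2^j)$ is stabilizing. Hence $K^0\to G^1\to\dots\to G^t\to K^t$ consists of $t+1\le n+1$ sweeps. ∎

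### B. Matching Lower Bound

**Theorem 2 (Necessity of $n+1$ sweeps).** For every $n\ge1$ and $\Lambda>1$ there are a deterministic two-player game with $n$ states and scalar inputs, and a profile $K^0\in\mathcal K_{\rm MSS}$, with the following properties.

1. The game has exactly one equilibrium $K^\star$, and $\mathcal D\mathcal T_{\rm seq}(K^\star)=0$.
2. If $d(K^0,K)\le n$, then $\|P_i(K)\|\ge\Lambda\|P_i(K^\star)\|$ for $i=1,2$.

In particular, $d(K^0,K^\star)=n+1$.

*Proof.* (Plant.) Let $\nu_1=\lceil n/2\rceil$ and $\nu_2=\lfloor n/2\rfloor$, and consider

$$y_1^{(\nu_1)}=u_1-u_2,\qquad y_2^{(\nu_2)}=u_2.$$

The state consists of the derivatives $y_j^{(l)}$ with $0\le l<\nu_j$. For $n=1$, the second equation only defines $y_2$. The closed loop is $\Xi(d/dt)y=0$, where

$$\Xi(s)=\begin{bmatrix}s^{\nu_1}+k_{11}(s)&s^{\nu_2}+k_{12}(s)\\k_{21}(s)&s^{\nu_2}+k_{22}(s)\end{bmatrix},\qquad\deg k_{ij}<\nu_j.\tag{4}$$

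The coefficients of $k_{i1},k_{i2}$ are the entries of $K_i$, and $\det\Xi$ is the characteristic polynomial.

(Winding angles.) Divide column $j$ of $\Xi$ by $(1+s)^{\nu_j}$, and call the resulting rows $r_1(s),r_2(s)$. They are continuous on $[0,\infty]$, with $r_1(\infty)=(1,1)$ and $r_2(\infty)=(0,1)$. If $K$ is stabilizing, their determinant is positive on this whole interval.

Follow their polar angles continuously from the values $\pi/4$ and $\pi/2$ at infinity. Let $\theta_i(K_i)$ be the angle of $r_i$ at $s=0$, which depends only on $K_i$. The sine of the angle between the rows stays positive, so

$$0<\theta_2(K_2)-\theta_1(K_1)<\pi\qquad(K\in\mathcal K_{\rm MSS}).$$

A sweep thus satisfies $\theta_1(K_1^+)<\theta_2(K_2)$ and $\theta_2(K_2^+)<\theta_2(K_2)+\pi$. Consequently,

$$d(K^0,K)\le n\quad\Longrightarrow\quad\theta_1(K_1)<\theta_2(K_2^0)+(n-1)\pi.\tag{5}$$

(Endpoints.) Let $q$ be the monic polynomial whose roots are the positive numbers among $n-1,n-3,\dots$. Define $p$ likewise from $n-2,n-4,\dots$. Then $\deg q=\nu_2$ and $\deg p=\nu_1-1$. Let $K_2^0$ correspond to the row $(p,q)$, and let $\bar K_1$ correspond to the row $((s-n)p,q)$.

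Both rows have the form $(a,q)$ with $a$ coprime to $q$ and $\deg a\le\nu_1$. On pairs with $\deg k_j<\nu_j$, the map $(k_1,k_2)\mapsto k_1q-k_2a$ is injective. It is therefore onto the polynomials of degree less than $n$. In each case the other player can thus make $\det\Xi=(s+1)^n$. This completes $K_2^0$ and $\bar K_1$ to stabilizing profiles $K^0$ and $\bar K$.

Both prescribed rows lie in the open first quadrant for large finite $s$. As $s$ decreases to zero, their components change sign alternately. The row of $\bar K_1$ crosses $n$ half-axes counterclockwise, and the row of $K_2^0$ crosses $n-1$ clockwise. Hence

$$\theta_1(\bar K_1)>\frac{n\pi}2,\qquad\theta_2(K_2^0)<-\frac{(n-2)\pi}2.$$

By (5), $d(K^0,K)\le n$ implies $\theta_1(K_1)<n\pi/2$. Since $\theta_1$ is continuous near $\bar K_1$, there is $r>0$ such that all these profiles satisfy $\|K-\bar K\|\ge r$.

(Costs.) Replace $A$ by $A-B\bar K$ and subtract $\bar K$ from all profiles. This preserves sweeps and makes $\bar K=0$. Set $Q_1=Q_2=\varepsilon I$ and all $R_{ij}=1$. The players share a value matrix $P(K)$, so the equilibrium is unique and $P(K^\star)\preceq\varepsilon\mathcal P_0(I)$.

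Because $K^\star$ minimizes $P(\cdot)$ on an open set, $\mathcal DP(K^\star)=0$. Since $\mathcal U_i(K)=B_i^\top P(K)$, claim 1 follows.

Finally, $K^\top K\preceq-\mathcal L_K(P(K))$ gives $\|K\|^2\le2\|P(K)\|(\|A\|+\|B\|\|K\|)$. If $d(K^0,K)\le n$, then $\|K\|\geq r$, and therefore

$$\|P(K)\|\ge\frac{r^2}{2(\|A\|+r\|B\|)}.$$

This bound is independent of $\varepsilon$, so claim 2 holds for small $\varepsilon$. Theorem 1 then gives $d(K^0,K^\star)=n+1$. ∎

Theorems 1 and 2 answer Problem 1. Adding players with $B_i=0$ shows that for $N\ge3$ the largest sweep distance lies between $n+1$ and $2n$.

## IV. Lower Bounds under Control-Dependent Noise

In Lemma 1, one player applies a high gain to make room for the others. Control-dependent noise can remove this option. We now use this to answer Problem 2 in the negative.

### A. A Scalar Game

For $0<\varepsilon\le1/10$, consider

$$dx=-\tfrac{\varepsilon^2}2x\,dt+(x+u_1+u_2)\,dW,\tag{6}$$

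with $Q_1=1$, $Q_2=\varepsilon^4$, $R_{11}=R_{22}=1$ and $R_{12}=R_{21}=0$.

**Theorem 3 (Fast local and slow global convergence).** In this game:

1. There is exactly one equilibrium $K^\star$. It satisfies $0<K_2^\star<\varepsilon^4$ and $\rho(\mathcal D\mathcal T_{\rm seq}(K^\star))\le2\varepsilon^2$.
2. Every stabilizing $K$ with $K_2\le1/4$ satisfies $d(K^{\rm init},K)\ge1/(10\varepsilon)$.
3. Sequential PI started at $K^{\rm init}$ needs at least $1/(35\varepsilon^2)$ iterations to reach $K_2\le1/4$.

*Proof.* Put $\chi=1-K_1-K_2$. A profile is stabilizing exactly when $|\chi|<\varepsilon$, and then

$$P_i=\frac{Q_i+K_i^2}{\varepsilon^2-\chi^2},\qquad\mathcal U_i(K)=\frac{P_i}{1+P_i}(1-K_j)\quad(j\ne i).$$

(Claim 1.) Condition (2) reads $K_i=P_i\chi$. It implies $\chi=1/(1+P_1+P_2)>0$ and $0<K_i<1$. With $s=(\varepsilon^2-\chi^2)/\chi$, it becomes

$$K_i^2-sK_i+Q_i=0,\qquad\chi^2+s\chi-\varepsilon^2=0.$$

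The equation for $K_1$ forces $s>2$. Each $K_i$ is therefore the smaller root of its quadratic, and $\chi$ is the positive root of the last one. These three roots are continuous and strictly decreasing in $s\ge2$. Their sum exceeds one at $s=2$ and tends to zero. Hence exactly one $s$ gives $K_1+K_2+\chi=1$. The resulting profile is stabilizing because $\varepsilon^2-\chi^2=s\chi>0$, and it satisfies (2).

At this profile, $K_2<Q_2$ and $\chi<\varepsilon^2/2$, so $P_2<1.01\,\varepsilon^2$. Differentiation gives $\partial P_i/\partial K_i=0$ and $\partial P_i/\partial K_j=-2P_i/s$. Thus

$$\frac{\partial\mathcal U_i}{\partial K_i}=0,\qquad\frac{\partial\mathcal U_i}{\partial K_j}=-\frac{P_i}{1+P_i}\Big(1+\frac{2\chi}s\Big).$$

The nonzero eigenvalue of $\mathcal D\mathcal T_{\rm seq}(K^\star)$ is the product of the two cross derivatives. It is positive and at most $P_2(1+\chi)^2\le2\varepsilon^2$.

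(Claim 2.) By (3), $K_1^{\rm init}=K_2^{\rm init}>(1-\varepsilon)/2\ge0.45$. Each update changes a gain by less than $2\varepsilon$, and $K_2$ must fall by more than $1/5$.

(Claim 3.) After a PI update of player $i$, the new value of $\chi$ satisfies

$$|\chi^+|=\frac{|K_i+\chi|}{1+P_i}\le\varepsilon^2\,\frac{|K_i|+\varepsilon}{Q_i+K_i^2}.$$

This is at most $\varepsilon^2$ for $i=1$, and at most $6\varepsilon^2$ for $i=2$ while $K_2>1/4$. Each such iteration therefore changes $K_2$ by at most $7\varepsilon^2$. ∎

### B. Games with Small Integer Data

In (6), the narrowness of the stabilizing set is written into a coefficient. The dynamics can also generate it from small integers.

**Lemma 2 (A narrow stabilizing set).** For every $L\ge1$ there is a two-player plant with $n=4L+3$, $B_1=B_2=0$, $D_1=D_2$ and all entries in $\{0,\pm1,\pm2\}$ that satisfies Assumption 1 and

$$|1-\phi(K_1)-\phi(K_2)|<\varepsilon_L:=4\cdot3^{-2^{L-1}}\qquad(K\in\mathcal K_{\rm MSS}).\tag{7}$$

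Here $\phi(K_i)$ is the entry of $K_i$ in one fixed position.

*Proof.* The construction is given in Appendix I. ∎

**Theorem 4 (Doubly exponential lower bound).** For every $L\ge1$ there is a two-player game with $n=4L+3$, all system and cost entries in $\{0,\pm1,\pm2\}$, and exactly one equilibrium $K^\star$, such that

$$d(K^{\rm init},K)\ge\frac{3^{2^{L-1}}}{120}-1$$

for every stabilizing $K$ with $\|K-K^\star\|\le1/10$.

*Proof.* Take the plant of Lemma 2. Let all weights of player 1 be $I$ and all weights of player 2 be $2I$. Then $J_2=2J_1$, so the equilibrium is unique, and (2) gives $K_1^\star=K_2^\star$. In contrast, (3) gives $K_1^{\rm init}=2K_2^{\rm init}$. By (7),

$$\phi(K_2)-\phi(K_2^{\rm init})>\frac{1-\varepsilon_L}2-\frac1{10}-\frac{1+\varepsilon_L}3=\frac1{15}-\frac{5\varepsilon_L}6.$$

Again by (7), a sweep changes $\phi(K_2)$ by less than $2\varepsilon_L$. Dividing proves the claim. ∎

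**Remark 1 (Simultaneous and coupled updates).** Theorem 4 and claim 2 of Theorem 3 use only that player 2's new gain is stabilizing together with player 1's current gain. They therefore also cover decoupled PI [1] and iterated best response [2], as long as the iterates are stabilizing.

The coupled step of [2] escapes the bound. In the game of Theorem 4 it coincides with a single-controller PI step, so it returns a stabilizing profile with $K_1=K_2$. One such step brings $\phi(K_2)$ within $\varepsilon_L$ of its equilibrium value.

## V. Upper Bound for Arbitrary Noise

To treat Problem 3, we connect two profiles through the optimal gains of slowly varying costs. This requires a stability radius around each optimal gain.

### A. A Stability Radius

For $P,F,\widetilde R$ as in (1), define

$$\|\Delta\|_\circ^2=\max_{x_0^\top Px_0=1}x_0^\top\mathcal P_F(\Delta^\top\widetilde R\Delta)x_0.$$

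By the integral formula in (F1), $\|\cdot\|_\circ$ satisfies the triangle inequality.

**Lemma 3 (Stability near an optimal gain).** If $\|\Delta\|_\circ<1/(2n)$, then $F+\Delta\in\mathcal K_{\rm MSS}$.

*Proof.* The argument is given in Appendix II. ∎

### B. Continuation in the Cost

Let $\widehat P(K)=\mathcal P_K(I+K^\top K)$ be the value matrix for unit weights.

**Theorem 5 (Cost-dependent upper bound).** Let $K,K'\in\mathcal K_{\rm MSS}$, with $N$ arbitrary. Let $\beta\ge2$ bound the norms of $B,C,D,K,K'$, and let $\kappa\ge1$ bound those of $\widehat P(K),\widehat P(K')$. Then

$$d(K,K')\le70\,n^2\Big\lceil\sqrt{1+\kappa\|D\|^2}\Big\rceil\ln(\kappa\beta^6).$$

In particular, the bound is logarithmic in $\kappa$ when $D=0$.

*Proof.* Put $\ell=\lceil\sqrt{1+\kappa\|D\|^2}\rceil$. For $t\ge0$, let $P_t,F_t,\widetilde R_t$ solve (1) for

$$c_t(x,u)=\|x\|^2+\|u\|^2+t\|u+Kx\|^2.$$

The gain $F_0$ does not depend on $K$. It suffices to connect $K$ and $F_0$, in either direction, with half the claimed number of sweeps.

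Optimality gives $P_t\preceq\widehat P(K)$. Hence $\widetilde R_t=(1+t)I+D^\top P_tD$ has condition number at most $\ell^2$.

(One continuation step.) Set $\gamma=1/(16n^2)$, $\theta=1/(1+\beta^2)$ and $t_k=\theta((1+\gamma)^k-1)$. Let $s=t_k$ and $t=t_{k+1}$. We have $t-s=\gamma(s+\theta)$ and $c_s\ge(s+\theta)\|u+Kx\|^2$, so $c_s\le c_t\le(1+\gamma)c_s$. It follows that

$$P_s\preceq P_t\preceq(1+\gamma)P_s,\qquad\widetilde R_t\preceq(1+\gamma)\widetilde R_s.$$

Put $\Delta=F_s-F_t$. Evaluate (1) for $c_s$ at $u=-F_tx$ and apply $\mathcal P_{F_t}$. Since $c_s\le c_t$, this gives

$$\mathcal P_{F_t}(\Delta^\top\widetilde R_s\Delta)\preceq P_t-P_s\preceq\frac{\gamma}{1+\gamma}P_t.$$

In the norm attached to $F_t$, we thus have $\|\Delta\|_\circ\le\sqrt\gamma=1/(4n)$. If $\Delta'$ is obtained by setting some player blocks of $\Delta$ to zero, the condition number bound gives $\|\Delta'\|_\circ\le\ell/(4n)$.

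Cut the segment between $F_t$ and $F_s$ into $\ell$ equal pieces, and traverse each piece one player at a time. In either direction, every profile encountered has the form

$$F_t+(j\Delta+\Delta')/\ell,\qquad0\le j<\ell.$$

Its distance from $F_t$ is less than $1/(2n)$, so it is stabilizing by Lemma 3. The step therefore takes $\ell$ sweeps.

(Final step.) Differentiating (1) in $u$ at $u=-Kx$ yields

$$\widetilde R_t(F_t-K)=B^\top P_t+D^\top P_t(C-DK)-K.$$

Hence $\delta:=\|F_t-K\|\le2\kappa\beta^3/(1+t)$. If $t\ge8\kappa^2\beta^6$, then $\delta<1/(4\kappa\beta^3)$. Every profile $G$ made of player blocks of $K$ and $F_t$ satisfies $\|G-K\|\le\delta$. Expanding the Lyapunov operator gives

$$\mathcal L_G(\widehat P(K))\preceq\big(-1+2\delta\kappa(\beta+\beta^2+\beta^3)+\delta^2\kappa\beta^2\big)I\preceq(-1+4\delta\kappa\beta^3)I\prec0.$$

One sweep thus joins $K$ and $F_t$ in either direction.

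(Count.) We have $1+8\kappa^2\beta^6(1+\beta^2)\le\kappa^2\beta^{12}$ and $\ln(1+\gamma)\ge1/(17n^2)$. Hence $t_k\ge8\kappa^2\beta^6$ for $k=\lceil34n^2\ln(\kappa\beta^6)\rceil$. The path between $K$ and $F_0$ uses $k\ell+1\le35n^2\ell\ln(\kappa\beta^6)$ sweeps. ∎

**Corollary 1 (Sharp exponent).** For $n=1$, $N=2$ and $\beta=2$, the largest sweep distance under the hypotheses of Theorem 5 is $\Omega(\sqrt\kappa)$ and $O(\sqrt\kappa\log\kappa)$ as $\kappa\to\infty$.

*Proof.* The upper bound is Theorem 5. In the game (6), both $K=(1/2,1/2)$ and $K^\star$ have $\widehat P\le\kappa:=4/\varepsilon^2$. Moreover, $d(K,K^\star)\ge(1/2-\varepsilon^4)/(2\varepsilon)\ge\sqrt\kappa/10$. ∎

This answers Problem 3 up to a logarithmic factor.

## VI. Numerical Examples

The following values come from the formulas above and involve no simulation.

For $n=2$, the obstruction in Theorem 2 can be checked by hand in the coordinates of (4). Player 2 starts with the row $(1,s-1)$, and player 1 must reach $(s-2,s-1)$. Suppose that two sweeps suffice. Stability after player 1's first update requires $k_{11}>2$ and $k_{12}<-k_{11}$. Player 2's first new row must be compatible with player 1's target. This requires $2k_{22}<k_{21}<k_{22}-2$, so both entries are negative. After the first sweep we would then have $\det\Xi(0)=k_{11}k_{22}-k_{12}k_{21}<0$, which contradicts stability.

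In the game (6) with $\varepsilon=10^{-3}$, the local rate is at most $2\cdot10^{-6}$. Nevertheless, sequential PI needs more than 28,000 iterations to bring $K_2$ from about $1/2$ to $1/4$, while its equilibrium value is below $10^{-12}$.

Theorem 4 requires more than $3\cdot10^5$ sweeps for $n=23$, more than $10^{13}$ for $n=27$, and more than $10^{28}$ for $n=31$.

## VII. Conclusion

Preserving stability one player at a time imposes a number of iterations that local rates do not reveal. For deterministic two-player games, its worst case is exactly $n+1$. Under control-dependent noise, it can grow like the square root of the endpoint cost and can be doubly exponential in the dimension. A method that beats these bounds must change several gains jointly, accept unstable intermediate profiles, or start elsewhere.

Two questions remain open. We have not determined the exact deterministic count for three or more players. We also do not know whether a bound independent of the data holds under purely state-dependent noise.

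## Appendix I. Proof of Lemma 2

(Plant.) The state consists of $\xi_l,\zeta_l\in\mathbb R^2$ for $0\le l<L$, a vector $\omega\in\mathbb R^2$, and a scalar $w$. The players act through $u_1+u_2=(v_0,\dots,v_L)$. For $l<L$, let $y_l,z_l$ be the first components of $\xi_l,\zeta_l$. Put $y_L=w+v_0$, $z_L=w$ and

$$M=\begin{bmatrix}-1&1\\-1&0\end{bmatrix}.$$

For $l=1,\dots,L$, the dynamics are

$$\begin{aligned}
d\xi_{l-1}&=M\xi_{l-1}\,dt+(y_l,\ z_l+v_l)^\top dW,\\
d\zeta_{l-1}&=M\zeta_{l-1}\,dt+(y_l,\ z_l-v_l)^\top dW,\\
d\omega&=M\omega\,dt+(2y_0,\ z_0)^\top dW,\\
dw&=-2w\,dt+2\omega_1\,dW.
\end{aligned}$$

(Energy identity.) Define $a_0=2$, $h_l=1/a_l$ and $a_l=(a_{l-1}+h_{l-1})/2$. Each step squares $(a_l-1)/(a_l+1)$, so this ratio equals $3^{-2^l}$. With $\tau=3^{-2^L}$, we obtain $a_L>1$ and $0<1-h_L<2\tau$. For $b_l=(a_{l-1}-h_{l-1})/(2a_l)$, completing the square gives

$$a_{l-1}(z+v)^2+h_{l-1}(z-v)^2=2h_lz^2+2a_l(v+b_lz)^2.$$

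Define $S\succ0$ by

$$x^\top Sx=\sum_{l<L}\big(a_l\|\xi_l\|^2+h_l\|\zeta_l\|^2\big)+\|\omega\|^2+\tfrac12h_Lw^2.$$

Since $M+M^\top=\operatorname{diag}(-2,0)$, the terms of $\mathcal H_S$ telescope to

$$\mathcal H_S=-2(1-h_L)\omega_1^2+2a_L(w+v_0)^2+2\sum_{l=1}^La_l(v_l+b_lz_l)^2.\tag{8}$$

(Stabilizability.) Choose $v_0=-w$ and $v_l=-b_lz_l$. By Itô's formula and (8), $\mathbb E\int_0^\infty\omega_1^2\,dt<\infty$. A block with Hurwitz drift and square-integrable diffusion is itself square integrable. Apply this first to $w$, then to $(\xi_l,\zeta_l)$ for $l=L-1,\dots,0$, and finally to $\omega$. By (F1), this feedback is stabilizing.

(Narrowness.) Let $\phi(K_i)$ be the entry of $K_i$ in the row of $v_0$ and the column of $w$. Fix $K\in\mathcal K_{\rm MSS}$ and write $w+v_0=\delta x$ in closed loop. The $w$-entry of the row vector $\delta$ is $\eta=1-\phi(K_1)-\phi(K_2)$.

Choose $X\succ0$ with $\mathcal L_K^*(X)\prec0$, and let $Y>0$ be its diagonal entry for $\omega_1$. Since $\operatorname{tr}(X\mathcal L_K(S))=\operatorname{tr}(S\mathcal L_K^*(X))<0$, identity (8) gives

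$$\delta X\delta^\top<2\tau Y.\tag{9}$$

Put $G=(C-DK)X^{1/2}$. Its $w$-row $G_w$ satisfies $\|G_w\|^2=4Y$. As $A=\operatorname{blkdiag}(M,\dots,M,-2)$ is Hurwitz and $AX+XA^\top+GG^\top\prec0$,

$$\delta X\delta^\top\ge\int_0^\infty\|\delta e^{At}G\|^2dt.$$

Now $\delta e^{At}G=\eta e^{-2t}G_w+f(t)$, where each component of $f$ lies in the two-dimensional space spanned by the entries of $e^{Mt}$. Because $M+M^\top=\operatorname{diag}(-2,0)$, the first row of $\sqrt2e^{Mt}$ is an orthonormal basis of this space in $L^2(0,\infty)$. Its inner products with $e^{-2t}$ form the first row of $\sqrt2(2I-M)^{-1}$, namely $\sqrt2(2,1)/7$. The squared distance of $e^{-2t}$ from the space is therefore $\frac14-\frac{10}{49}=\frac9{196}$.

It follows that $\delta X\delta^\top\ge\frac9{49}\eta^2Y$. Together with (9), this yields $\eta^2<\frac{98}9\tau<16\tau=\varepsilon_L^2$. ∎

## Appendix II. Proof of Lemma 3

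The proof follows the successive truncation argument of [10]. Let $\Sigma=\mathcal P_F(\Delta^\top\widetilde R\Delta)$. Substitute $u=-Fx+\widetilde R^{-1/2}v$, replace $\Delta$ by $\widetilde R^{1/2}\Delta$, and change state coordinates so that $P=I$ and $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$. Keep the names $A,B,C,D$ for the transformed plant. Then $0\le\sigma_j<1/(2n)$, and for some $\alpha>0$,

$$\mathcal H_I(x,v)\le\|v\|^2-\alpha\|x\|^2,\qquad\mathcal H_\Sigma(x,0)=-\|\Delta x\|^2.\tag{10}$$

Let $x$ be the trajectory under $v=-\Delta x$, and let $\Pi_j$ project onto the first $j$ coordinates. With this same process $v$, define

$$dx^j=\Pi_j(Ax^j+Bv)\,dt+\Pi_j(Cx^j+Dv)\,dW,\qquad x^j(0)=\Pi_jx_0.$$

Thus $x^0=0$ and $x^n=x$. These processes jointly solve a linear equation, so their moments are finite on bounded intervals.

Fix $j\ge1$, and put $x^\pm=x^j\pm x^{j-1}$ and $V_j=(x^-)^\top\Sigma x^-+\sigma_j^2\|x^+\|^2$. We claim that the Itô drift of $V_j$ is at most

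$$\mathcal H_\Sigma(x^-,0)+\sigma_j^2\,\mathcal H_I(x^+,2v).\tag{11}$$

Both expressions are sums over coordinates. Coordinates below $j$ contribute equally. Coordinates above $j$ contribute zero to the drift and only squares to (11). For coordinate $j$, let $f,g,\hat g$ be the $j$-th entries of $Ax^j+Bv$, $Cx^j+Dv$ and $Cx^{j-1}+Dv$. Since $x_j^\pm=x_j^j$, its contribution to the drift is $2\sigma_j^2(2x_j^jf+g^2)$. Its contribution to (11) is larger by $2\sigma_j^2\hat g^2$. This proves the claim.

Write $\|z\|_T^2=\mathbb E\int_0^T\|z\|^2dt$. By (10), Itô's formula and $V_j\geq0$,

$$\|\Delta(x^j-x^{j-1})\|_T\le\sqrt{V_j(0)}+2\sigma_j\|v\|_T.$$

Summing over $j$ and using $v=-\Delta x^n$ gives

$$\Big(1-2\sum_j\sigma_j\Big)\|v\|_T\le\sum_j\sqrt{V_j(0)}.$$

The factor on the left is positive, so $\|v\|_T$ is bounded in $T$. The first inequality in (10) yields $\alpha\|x\|_T^2\le\|x_0\|^2+\|v\|_T^2$. Stability follows from (F1). ∎
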